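\documentclass[12pt,fleqn]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[boxed]{algorithm2e}
\usepackage[font={it},labelfont=bf]{caption}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\indept}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{Testability of Reverse Causality Without\\ Observed Controls:\\
\large Eight Observations per Unit Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that reverse causality can be tested without instruments even when the control variables are unobserved. The data consist of many units, each with a fixed number of conditionally independent observations. The regression function, the error distribution and the distribution of the regressor may all differ across units and may be related in any way, so none of them can be estimated. Under two weak conditions on the observables, the distribution of eight observations determines whether almost every unit follows an additive noise model in a given direction. Seven observations do not suffice: we construct two populations with opposite causal directions, no reversible unit, and the same distribution of seven observations. If all units share one error distribution, the exact threshold is four. The argument yields a kernel test that uses no estimated residuals, has standard normal critical values, and is consistent against all violations of the model.
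\end{abstract}

\section{Introduction}

Reverse causality and omitted variables are two main sources of endogeneity, and a researcher who suspects one can rarely exclude the other. Building on Hoyer et al.\ (2009), Breunig and Burauel (2021) show that the first is testable without exogenous variation. If $Y=h(X,W)+U$ with $h$ nonlinear and $U$ independent of $X$ given controls $W$, then a model of the same form usually cannot hold in the opposite direction. Their argument needs $W$ to be observed. In their application, they deal with omitted variables by dividing the sample into cells of similar households and working within each cell. They also point out the cost. Finer cells hold more of the omitted factors fixed, but leave fewer observations from which to infer the direction.

We ask how small the cells can be. Consider many units, such as neighborhoods, firms or classrooms, with $T$ observations each. Each unit has an unobserved control $W$ of any dimension, which may affect the regression function, the error distribution and the distribution of the regressor without restriction. Since $T$ is fixed, the regression function of a unit cannot be learned, and there are no residuals to examine. The rival model may moreover postulate unobserved controls of its own, unrelated to the true ones. It is not evident that any finite $T$ is enough.

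Our main result is that the answer is exactly eight. The distribution of eight observations determines whether the additive model holds conditionally on $W$ (Theorem~\ref{thm:eight}). For the question of causal direction, eight observations per unit thus identify as much as observing $W$ would. This holds for any number of regressors and for entire causal graphs, and it needs no smoothness of the regression functions. With seven observations the conclusion is false. There are two populations with smooth densities and the same distribution of seven observations, such that every unit of the first admits only $X\to Y$ and every unit of the second admits only $Y\to X$ (Theorem~\ref{thm:seven}).

The number arises as follows. Additivity of a distribution is equivalent to a system of equations of degree four, which compare two pairs of observations with tied regressors. Violations of these equations can cancel across units. Their squares cannot, and the squares have degree eight. In the other direction, we exhibit a family of distributions on which every nonnegative polynomial of degree at most seven that vanishes at the additive members is identically zero. Convex duality turns this fact into two observationally equivalent populations.

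The same construction gives a test. Breunig and Burauel (2021, Section 2.6) explain that estimated residuals prevent them from deriving critical values. Our statistic involves no residuals and is asymptotically standard normal under the null hypothesis (Theorem~\ref{thm:test}). We also show that the threshold falls to four under a common error distribution, that no finite $T$ suffices without a tail condition, and that a finite $T$ remains sufficient when the cause follows a Markov chain. Throughout, the unobserved controls are constant within a unit. The paper is theoretical, and we do not study finite sample performance.

\paragraph{Related literature}
Identification of the causal direction from independent errors goes back to Shimizu et al.\ (2006) and Hoyer et al.\ (2009). Zhang and Hyv\"arinen (2009) describe the exceptional cases, Peters et al.\ (2014) treat graphs, and Immer et al.\ (2023) and Xia et al.\ (2026) allow heteroskedasticity. These papers exclude unobserved common causes. Zou, Li and Lin (2026) admit them in linear and partially linear models and use heteroskedasticity for identification. Inference with estimated residuals is studied by Wornbard et al.\ (2026) and Prakash, Xia and Erosheva (2026), in settings where the regression function can be estimated.

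Closest to our setting are two papers on grouped data. Guo et al.\ (2023) identify causal graphs from two observations per unit. They assume that the distribution of the cause and the mechanism vary independently across units, which excludes the confounding that concerns us. Weinstein and Blei (2024) allow confounding at the unit level. They take the graph as given, and their identification theory uses infinitely many observations per unit. To our knowledge, no finite number of observations was previously known to identify the direction under unrestricted heterogeneity.

Several of our tools are borrowed. Conditioning on tied regressors is familiar from panel econometrics (Evdokimov, 2010; Graham and Powell, 2012; Hoderlein and White, 2012), where the direction is assumed known. Squaring a polynomial to locate a mixing distribution is classical (Lindsay, 1989). Vandermeulen and Scott (2019) show that $2m-1$ observations per group are necessary and sufficient to identify a general mixture of $m$ distributions. Our threshold does not depend on the number of types, which may be infinite, and the mixture itself is not identified. Recovering a distribution up to translation from triples, and the failure of this when the characteristic function has gaps, are discussed by Kagan, Linnik and Rao (1973) and Jaming and Kolountzakis (2003). We measure discrepancies by the kernel distance of Gretton et al.\ (2012).\\

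Section~\ref{sec:main} presents the threshold and the test. Section~\ref{sec:var} examines how the threshold responds to changes in the assumptions. Appendix~\ref{app:eight} proves testability, Appendix~\ref{app:seven} constructs the counterexamples, Appendix~\ref{app:test} derives the critical values, and Appendix~\ref{app:rest} contains the remaining proofs.

\section{Testing Reverse Causality With Unobserved Controls}\label{sec:main}

We first introduce the model and state the two halves of the main result. We then turn to the test, its use for causal discovery, and its critical values.

\subsection{Model and Assumptions}

Each unit has an unobserved control $W$ with values in a standard Borel space. Given $W$, its observations $Z_t=(X_t,Y_t)\in\R^d\times\R$, $t=1,\dots,T$, are independent with common law $P_W$. We call the distribution of the random law $P_W$ a \emph{population}. Sampling many independent units reveals
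\[
Q_T=\E\big[P_W^{\otimes T}\big],
\]
the distribution of $(Z_1,\dots,Z_T)$, and nothing more. The \emph{model} is
\begin{equation}\label{eq:model}
Y_t=h(X_t,W)+U_t\quad\text{where}\quad U_t\indept X_t\mid W,
\end{equation}
for a measurable function $h$. Observed controls that vary within a unit can be included in $X_t$. The specification of Breunig and Burauel (2021) is the special case $U_t=\sigma(W)\varepsilon_t$ with $\varepsilon_t\indept(X_t,W)$, and the conditional independence in \eqref{eq:model} is the hypothesis that their algorithm tests.

For $d=1$, the \emph{reverse model} is
\begin{equation}\label{eq:reverse}
X_t=\widetilde h(Y_t,\widetilde W)+\widetilde U_t\quad\text{where}\quad \widetilde U_t\indept Y_t\mid\widetilde W.
\end{equation}
Here the observations are independent and identically distributed given $\widetilde W$, which need not be related to $W$. The reverse model is compatible with the data as soon as some population that satisfies \eqref{eq:reverse} generates $Q_T$.

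We call a law $P$ \emph{additive from $X$ to $Y$} if, for almost all $x$, the conditional laws of $Y$ given $X=x$ are translates of a single law. It is \emph{reversible} if it is additive in both directions. Model \eqref{eq:model} holds if and only if $P_W$ is almost surely additive from $X$ to $Y$, since one can take $h$ to be the smallest conditional median.

For a bandwidth $b>0$ let $K_b(x)=b^{-d}\,\mathbf 1\{\norm{x}_\infty\le b/2\}$. We make two assumptions.

\begin{assumption}[Ties]\label{ass:ties}
$\displaystyle\limsup_{b\to0}\ \E\prod_{j=1}^4K_b(X_{2j-1}-X_{2j})<\infty$.
\end{assumption}

\begin{assumption}[Tails]\label{ass:tails}
$\E\,e^{cY_1}<\infty$ for some $c\neq0$.
\end{assumption}

Both concern only the distribution of the observables. Assumption~\ref{ass:ties} holds if the four differences have a joint density that is bounded near zero, and in particular if $X_t$ has a bounded density given $W$. Assumption~\ref{ass:tails} restricts one tail only. It holds for every variable that is bounded below, such as income, however heavy the upper tail.

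\subsection{Testability}

Take four observations of one unit and form
\begin{equation}\label{eq:AB}
A=(X_1,\,X_3,\,Y_1+Y_3,\,Y_2+Y_3),\qquad B=(X_1,\,X_3,\,Y_1+Y_3,\,Y_1+Y_4).
\end{equation}
Suppose that $X_1=X_2$ and $X_3=X_4$. Under the model, each sum in \eqref{eq:AB} contains the same unknown term $h(X_1,W)+h(X_3,W)$, and exchanging $(U_1,U_2)$ with $(U_3,U_4)$ turns $A$ into $B$. Hence $A$ and $B$ have the same distribution within the unit.

It is not enough to compare the two distributions in the pooled data, because discrepancies in different units can offset each other. A second quadruple allows us to square the discrepancy before averaging. Let $A',B'$ be formed in the same way from observations 5 to 8. With the Gaussian kernel $k(a,a')=\exp(-\norm{a-a'}_2^2/\lambda)$, for any fixed $\lambda>0$, define
\begin{align}
\chi(Z_1,\dots,Z_8)&=k(A,A')-k(A,B')-k(B,A')+k(B,B'),\label{eq:chi}\\
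\Delta&=\lim_{b\to0}\ \E\Big[\chi(Z_1,\dots,Z_8)\prod_{j=1}^4K_b(X_{2j-1}-X_{2j})\Big].\label{eq:Delta}
\end{align}
We can now state the first half of the main result.

\begin{theorem}\label{thm:eight}
Let Assumptions \ref{ass:ties} and \ref{ass:tails} hold. The limit $\Delta$ exists and is nonnegative, and $\Delta=0$ if and only if model \eqref{eq:model} holds. In particular, among the populations that generate $Q_8$, either all satisfy \eqref{eq:model} or none does.
\end{theorem}

The proof is in Appendix~\ref{app:eight}. Exchanging $X$ and $Y$ gives the consequence for reverse causality.

\begin{corollary}\label{cor:direction}
Let $d=1$, let model \eqref{eq:model} hold, and let Assumptions \ref{ass:ties} and \ref{ass:tails} hold with $X$ and $Y$ exchanged. Then the reverse model \eqref{eq:reverse} is compatible with $Q_8$ if and only if $P_W$ is reversible almost surely.
\end{corollary}

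Any positive share of irreversible units therefore refutes the reverse model, whatever heterogeneity it invokes. Not observing $W$ creates no new exceptional cases.

\begin{remark}[Reversible units]\label{rem:rev}
Whether a single law is reversible is the question studied in the cross-sectional literature. Suppose that the densities and both regression functions are three times differentiable, the regression functions are not constant, and the error density is positive with a logarithm whose second derivative has only isolated zeros. Then reversibility forces the error density into one of three parametric families, and with Gaussian errors it forces $h$ to be linear (Zhang and Hyv\"arinen, 2009, Corollary 9 and Lemma 6). Corollary~\ref{cor:direction} allows such results to be applied unit by unit, although no unit's law is known.
\end{remark}

One might expect that a better statistic would need fewer observations. The second half of the main result shows that none does.

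\begin{theorem}\label{thm:seven}
Let $d=1$. There are two populations, each with finitely many types of units, such that:
\begin{enumerate}
\item[(a)] in the first, every $P_W$ is additive from $X$ to $Y$ and none is additive from $Y$ to $X$;
\item[(b)] in the second, every $P_W$ is additive from $Y$ to $X$ and none is additive from $X$ to $Y$;
\item[(c)] both generate the same $Q_7$.
\end{enumerate}
All densities and regression functions are infinitely differentiable, the regression functions are nonlinear, and Assumptions \ref{ass:ties} and \ref{ass:tails} hold in both directions.
\end{theorem}

With $T\le7$, any rule for choosing the direction thus errs with probability at least one half in one of the two populations, for every number of units. The proof is in Appendix~\ref{app:seven}.

\begin{remark}[Scope of the lower bound]\label{rem:scope}
The densities in Theorem~\ref{thm:seven} vanish on part of the plane. We do not know whether fewer observations separate the two directions when all densities are required to be positive. For Theorem~\ref{thm:eight}, which tests one model against all alternatives, eight remains the threshold under positive densities; see the end of the proof of Theorem~\ref{thm:seven}.
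\end{remark}

\subsection{Implementation of the Test}

Algorithm~\ref{alg} replaces the expectation in \eqref{eq:Delta} by an average over $N$ independent units and over the orderings of the observations in each unit. No regression is fitted, and the cost of computation is linear in $N$.

\begin{algorithm}[h]
\KwData{$\{Z_{i1},\dots,Z_{i8}\}_{i=1}^N$}
\KwIn{bandwidth $b$, kernel parameter $\lambda$}
\KwOut{decision whether to reject model \eqref{eq:model}}
\textbf{Step 1}: For each unit, average over the permutations $\tau$ of $\{1,\dots,8\}$:
\[
G_i=\frac{b^{4d}}{8!}\sum_\tau\chi(Z_{i\tau(1)},\dots,Z_{i\tau(8)})\prod_{j=1}^4K_b(X_{i\tau(2j-1)}-X_{i\tau(2j)}).
\]
\textbf{Step 2}: Compute $t_N=\sum_iG_i\big/\big(\sum_iG_i^2\big)^{1/2}$, with $0/0=0$.\\
\textbf{Step 3}: Reject if $t_N$ exceeds the $1-\alpha$ quantile of $\mathcal N(0,1)$.
\caption{Test with unobserved controls at nominal level $\alpha$}\label{alg}
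\end{algorithm}

\subsection{Causal Discovery}

A researcher who is agnostic about the direction can run Algorithm~\ref{alg} twice, with the roles of $X$ and $Y$ exchanged. By Theorem~\ref{thm:eight}, the two values of $\Delta$ distinguish four cases: only $X\to Y$ fits, only $Y\to X$ fits, both fit, or neither does. There is no need to assume that one of the models is correct.

The threshold does not grow with the number of variables. Let each observation be a vector $(Z^1,\dots,Z^D)$. Say that a population \emph{follows} a directed acyclic graph with parent sets $\mathrm{pa}(j)$ if
\[
Z^j=h_j(Z^{\mathrm{pa}(j)},W)+U^j,\qquad j=1,\dots,D,
\]
where $U^1,\dots,U^D$ are independent given $W$.

\begin{corollary}\label{cor:dag}
Let every subvector satisfy Assumption \ref{ass:ties} and every coordinate satisfy Assumption \ref{ass:tails}. Then $Q_8$ determines the set of graphs that the population follows.
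\end{corollary}

In particular, whenever the graph would be identified with $W$ observed, it is identified from eight observations per unit.

\subsection{On Critical Values}

The terms $G_i$ are bounded and independent across units. Under the model, their mean differs from zero only because the ties are inexact. This error enters once in each quadruple, so the bias is of second order. Let $f_W$ denote the density of $X_t$ given $W$, which exists by Lemma~\ref{lem:ties} below.

\begin{theorem}\label{thm:test}
Let Assumptions \ref{ass:ties} and \ref{ass:tails} hold, and let $b\to0$ and $Nb^{4d}\to\infty$.
\begin{enumerate}
\item[(a)] If model \eqref{eq:model} fails, then $t_N\to\infty$ in probability.
\item[(b)] Suppose that model \eqref{eq:model} holds, that $U_t$ has a density given $W$, and that for some $\gamma\in(0,1]$
\[
|h(x,W)-h(x',W)|\le L(x,W)\norm{x-x'}_\infty^\gamma\quad\text{if }\norm{x-x'}_\infty\le1,
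\]
where $\E\big[\norm{L(\cdot,W)f_W}_2^2\,\norm{f_W}_2^6\big]<\infty$. If $Nb^{4d+4\gamma}\to0$, then $t_N\to\mathcal N(0,1)$ in distribution.
\end{enumerate}
\end{theorem}

The moment condition is automatic when $L$ is bounded. For a scalar regressor and Lipschitz regression functions, any $b=N^{-r}$ with $1/8<r<1/4$ gives a consistent test with pointwise asymptotic level exactly $\alpha$. Neither the error distributions nor the dimension of $W$ affect the critical value or the admissible bandwidths. The price is that the number of units that contribute to the statistic is only of order $Nb^{4d}$.

\section{Variations on the Model}\label{sec:var}

We consider three changes to the assumptions. Table~\ref{tab} summarizes the thresholds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
Errors in both candidate models & sufficient $T$ & insufficient $T$\\
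\hline\hline
distribution depends freely on the unit & 8 & 7\\
\hline
common shape, unit-specific scale & 8 & 3\\
\hline
one distribution for all units & 4 & 3\\
\hline
\end{tabular}
\caption{Observations per unit needed to identify the causal direction when a positive share of units is irreversible. The first and last rows are sharp. The middle row follows from the other two, and its exact threshold is open.}\label{tab}
\end{table}

\subsection{A Common Error Distribution}

Suppose that $U_t\indept(X_t,W)$, while the regression function and the distribution of the regressor remain specific to the unit. One tied pair can then be compared with the common error distribution, which halves the threshold.

\begin{theorem}\label{thm:four}
(a) Let Assumption \ref{ass:tails} hold, and let Assumption \ref{ass:ties} hold with the product over $j\le2$. If a population satisfies \eqref{eq:model} with $U_t\indept(X_t,W)$, then so does every population with the same $Q_4$.

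(b) Theorem~\ref{thm:seven} holds with $Q_3$ in place of $Q_7$ for two populations in each of which all units share one error distribution.
\end{theorem}

\subsection{The Role of the Tail Condition}

Assumption~\ref{ass:tails} serves only to ensure that the conditional characteristic functions of $Y_t$ vanish on no interval. Without a condition of this kind, Theorem~\ref{thm:eight} has no analog for any $T$.

\begin{proposition}\label{prop:gaps}
For every $T$ there are two populations with the same $Q_T$, and with $X_t$ uniform on $(0,1)$ in all units, such that the first satisfies \eqref{eq:model} with $U_t\indept(X_t,W)$ and the second violates \eqref{eq:model}.
\end{proposition}

\subsection{Serial Dependence}

If $t$ indexes time, conditional independence is restrictive. Let $d=1$. In the \emph{dynamic model}, given $W$, the cause $(X_t)$ is a time-homogeneous Markov chain with transition density $r_W$, and $Y_t=h(X_t,W)+U_t$ with errors that are independent of each other and of the chain and have density $e_W$. The initial condition may depend on $W$. The \emph{dynamic reverse model} exchanges $X$ and $Y$.

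In either model $(Z_t)$ is a Markov chain given the unobserved control. We call the model \emph{regular} if the initial density $p_W$ and the transition density $q_W$ of this chain are positive, continuous and bounded uniformly in $W$, and if $M_W=\int e^{c\norm{z}_2}q_W(0,z)\,dz$ satisfies $\E M_W^4<\infty$ for some $c>0$.

\begin{proposition}\label{prop:markov}
Suppose that a regular dynamic model and a regular dynamic reverse model generate the same distribution of $(Z_1,\dots,Z_{17})$. Then, for almost every $W$, the law with density proportional to
\[
r_W(0,x)\,r_W(x,0)\,e_W\big(y-h(x,W)\big)
\]
is reversible.
\end{proposition}

This law combines the unit's own mechanism with a modified distribution of the cause. Seventeen periods therefore identify the direction whenever a positive share of the mechanisms is irreversible for every distribution of the cause; compare Remark~\ref{rem:rev}. We do not claim that seventeen is minimal.

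\section{Conclusion}

Tests of reverse causality based on additive errors have required the relevant controls to be observed or heavily restricted. We have shown that it is enough to hold them fixed over eight observations, and that seven are in general too few. The resulting test needs neither instruments nor estimates of the regression functions, and its critical values are standard. Three thresholds remain to be determined: that for errors with a common shape and a unit-specific scale, that for distinguishing the two directions under positive densities, and that for Markov regressors.

\section{Bibliography}

\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Breunig, C. and P. Burauel (2021). Testability of reverse causality without exogenous variation. arXiv:2107.05936.

Diaconis, P. and D. Freedman (1980). De Finetti's theorem for Markov chains. \emph{Annals of Probability} 8.

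Evdokimov, K. (2010). Identification and estimation of a nonparametric panel data model with unobserved heterogeneity. Working paper, Princeton University.

Graham, B. S. and J. L. Powell (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80.

Gretton, A., K. Borgwardt, M. Rasch, B. Sch\"olkopf and A. Smola (2012). A kernel two-sample test. \emph{Journal of Machine Learning Research} 13.

Guo, S., V. T\'oth, B. Sch\"olkopf and F. Husz\'ar (2023). Causal de Finetti: On the identification of invariant causal structure in exchangeable data. \emph{Advances in Neural Information Processing Systems} 36.

Hoderlein, S. and H. White (2012). Nonparametric identification in nonseparable panel data models with generalized fixed effects. \emph{Journal of Econometrics} 168.

Hoyer, P., D. Janzing, J. Mooij, J. Peters and B. Sch\"olkopf (2009). Nonlinear causal discovery with additive noise models. \emph{Advances in Neural Information Processing Systems} 21.

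Immer, A., C. Schultheiss, J. Vogt, B. Sch\"olkopf, P. B\"uhlmann and A. Marx (2023). On the identifiability and estimation of causal location-scale noise models. \emph{International Conference on Machine Learning}.

Jaming, P. and M. Kolountzakis (2003). Reconstruction of functions from their triple correlations. \emph{New York Journal of Mathematics} 9.

Kagan, A. M., Yu. V. Linnik and C. R. Rao (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. \emph{Annals of Statistics} 17.

Peters, J., J. Mooij, D. Janzing and B. Sch\"olkopf (2014). Causal discovery with continuous additive noise models. \emph{Journal of Machine Learning Research} 15.

Prakash, S., F. Xia and E. A. Erosheva (2026). Statistical inference for bivariate functional causal discovery. arXiv:2609.16562.

Shimizu, S., P. Hoyer, A. Hyv\"arinen and A. Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. \emph{Journal of Machine Learning Research} 7.

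Vandermeulen, R. A. and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics} 47.

Weinstein, E. N. and D. M. Blei (2024). Hierarchical causal models. arXiv:2401.05330.

Wornbard, J., Z. Shen, D. Meunier and A. Gretton (2026). Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526.

Xia, X., L. Chen, Y. Hu and C. Li (2026). Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515.

Zhang, K. and A. Hyv\"arinen (2009). On the identifiability of the post-nonlinear causal model. \emph{Conference on Uncertainty in Artificial Intelligence}.

Zou, J., W. Li and W. Lin (2026). Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.

\endgroup

\appendix

\section{Testability Proof}\label{app:eight}

We begin with two lemmas. The first gives a meaning to conditioning on ties without any continuity assumption. In it, $Y_t$ may be a vector. When $X_t$ has a square integrable density $f_W$ given $W$, define a finite measure $\Gamma_W$ on pairs of observations by
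\[
\int H\,d\Gamma_W=\iiint H\big((x,y_1),(x,y_2)\big)\,P_W(dy_1|x)\,P_W(dy_2|x)\,f_W(x)^2\,dx .
\]
We write $\varphi_x$ for the characteristic function of $P_W(\cdot|x)$ and suppress its dependence on $W$.

\begin{lemma}\label{lem:ties}
Suppose that $\limsup_{b\to0}\E\prod_{j=1}^nK_b(X_{2j-1}-X_{2j})<\infty$. Then $f_W$ exists almost surely, $\E\norm{f_W}_2^{2n}<\infty$, and for every bounded continuous $H$,
\[
\lim_{b\to0}\E\Big[H(Z_1,\dots,Z_{2n})\prod_{j=1}^nK_b(X_{2j-1}-X_{2j})\Big]=\E\int H\,d\Gamma_W^{\otimes n}.
\]
\end{lemma}

\begin{proof}
Let $\mu_W$ be the law of $X_t$ given $W$. Let $\Gamma_{W,b}$ be the measure with density $K_b(x_1-x_2)$ with respect to $P_W\otimes P_W$, and let $c_b(W)$ be its total mass. By conditional independence, the hypothesis reads $\limsup_b\E\,c_b(W)^n<\infty$. By Fatou's lemma, $c(W)=\liminf_{l\to\infty}c_{1/l}(W)$ satisfies $\E\,c(W)^n<\infty$.

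Since $K_{b/2}*K_{b/2}\le2^dK_b$, we have $\norm{\mu_W*K_{b/2}}_2^2\le2^dc_b(W)$. Almost surely, these densities are therefore bounded in $L^2$ along a sequence $b\to0$, and they converge weakly to $\mu_W$. Hence $\mu_W$ has a density with $\norm{f_W}_2^2\le2^dc(W)$, which proves the first two claims.

Fix such a $W$. The Fourier transform of $\Gamma_{W,b}$ at $(s_1,u_1,s_2,u_2)$ is $\int g_1\,(K_b*g_2)\,dx$, where $g_j(x)=e^{is_j\cdot x}\varphi_x(u_j)f_W(x)$ belongs to $L^2$. As $K_b*g_2\to g_2$ in $L^2$, it converges to $\int g_1g_2\,dx$, the Fourier transform of $\Gamma_W$. By L\'evy's continuity theorem, $\Gamma_{W,b}^{\otimes n}\to\Gamma_W^{\otimes n}$ weakly. The expectation in the statement equals $\E\int H\,d\Gamma_{W,b}^{\otimes n}$. Young's inequality gives $c_b(W)\le\norm{f_W}_2^2$, so dominated convergence applies.
\end{proof}

By Jensen's inequality, the hypothesis for $n=4$ implies the one for $n=2$.

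\begin{lemma}\label{lem:shift}
Let $\varphi$ and $\psi$ be characteristic functions on $\R$, where $\psi$ belongs to a variable $V$ with $\E\,e^{cV}<\infty$ for some $c\ne0$. Then
\begin{equation}\label{eq:quartic}
\varphi(u)\varphi(v)\psi(u+v)=\varphi(u+v)\psi(u)\psi(v)\quad\text{for all }u,v\in\R
\end{equation}
if and only if $\varphi(u)=e^{iau}\psi(u)$ for some $a\in\R$ and all $u$.
\end{lemma}

\begin{proof}
Sufficiency is immediate. For necessity, note that $z\mapsto\E\,e^{izV}$ is continuous on the closed strip between $\R$ and $\R-ic$ and holomorphic in its interior. If it vanished on a real interval, the Schwarz reflection principle would make it identically zero. Hence $O=\{u\in\R:\psi(u)\ne0\}$ is dense.

Put $\rho=\varphi/\psi$ on $O$, and choose $\delta>0$ such that neither function vanishes on $(-2\delta,2\delta)$. By \eqref{eq:quartic}, $\rho(u+v)=\rho(u)\rho(v)$ for $|u|,|v|<\delta$. As $\rho$ is continuous and $\rho(-u)=\overline{\rho(u)}$, there is a real $a$ with $\rho(u)=e^{iau}$ for $|u|<\delta$. Replacing $\varphi(u)$ by $e^{-iau}\varphi(u)$ preserves \eqref{eq:quartic}, so we may assume that $a=0$.

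For $|v|<\delta$ we can now cancel $\varphi(v)=\psi(v)\neq0$ and obtain
\[
\varphi(u)\psi(u+v)=\varphi(u+v)\psi(u)\quad\text{for all }u.
\]
So $\rho$ takes the same value at any two points of $O$ that are less than $\delta$ apart. Since $O$ is dense, each of its points is joined to $0$ by a finite chain of such steps. Thus $\varphi=\psi$ on $O$, and by continuity on $\R$.
\end{proof}

\begin{proof}[\textbf{\textsc{Proof of Theorem \ref{thm:eight}}}]
We proceed in three steps. First, we write $\Delta$ as the mean of a nonnegative quantity attached to each unit. Second, we determine when that quantity vanishes. Third, we show that this is equivalent to additivity.

\medskip\noindent\textbf{Step 1.}
The function $\chi$ is bounded and continuous. By Lemma~\ref{lem:ties} with $n=4$, the limit exists and $\Delta=\E\int\chi\,d\Gamma_W^{\otimes4}$. Let $\nu_W$ be the image of $\Gamma_W\otimes\Gamma_W$ under $A$ minus its image under $B$. This is a finite signed measure on $\R^{2d+2}$. The kernel $k(a,a')$ is the characteristic function, evaluated at $a-a'$, of a nondegenerate Gaussian law $\Lambda$. Therefore
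\[
\int\chi\,d\Gamma_W^{\otimes4}=\iint k\,d\nu_W\,d\nu_W=\int|\widehat{\nu}_W|^2\,d\Lambda .
\]
Hence $\Delta\ge0$, with equality if and only if $\widehat\nu_W\equiv0$ almost surely.

\medskip\noindent\textbf{Step 2.}
We have
\begin{align*}
u(Y_1+Y_3)+v(Y_2+Y_3)&=uY_1+vY_2+(u+v)Y_3,\\
u(Y_1+Y_3)+v(Y_1+Y_4)&=(u+v)Y_1+uY_3+vY_4 .
\end{align*}
It follows that
\[
\widehat\nu_W(s,s',u,v)=\iint e^{i(s\cdot x+s'\cdot x')}R(x,x',u,v)\,f_W(x)^2f_W(x')^2\,dx\,dx',
\]
where
\[
R(x,x',u,v)=\varphi_x(u)\varphi_x(v)\varphi_{x'}(u+v)-\varphi_x(u+v)\varphi_{x'}(u)\varphi_{x'}(v).
\]
We apply the uniqueness theorem for Fourier transforms at each rational $(u,v)$ and use continuity in $(u,v)$. This shows that $\widehat\nu_W\equiv0$ if and only if, for $\mu_W\otimes\mu_W$-almost all $(x,x')$, the pair $(\varphi_x,\varphi_{x'})$ satisfies \eqref{eq:quartic}.

\medskip\noindent\textbf{Step 3.}
If $P_W$ is additive, this condition holds. Conversely, suppose that it holds. By Assumption~\ref{ass:tails}, for almost every $W$ and $\mu_W$-almost every $x'$ we have $\int e^{cy}P_W(dy|x')<\infty$. By Fubini's theorem we can fix such an $x'$ for which $(\varphi_x,\varphi_{x'})$ satisfies \eqref{eq:quartic} for almost all $x$. By Lemma~\ref{lem:shift}, almost every $P_W(\cdot|x)$ is a translate of $P_W(\cdot|x')$. So $\Delta=0$ if and only if \eqref{eq:model} holds.

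The last claim follows because $\Delta$ and both assumptions depend on the population only through $Q_8$.
\end{proof}

\section{Construction of the Counterexamples}\label{app:seven}

\begin{proof}[\textbf{\textsc{Proof of Theorem \ref{thm:seven}}}]
There are four steps. We define a three-dimensional family of discrete laws, prove a fact about polynomials on it, deduce that an additive and a nonadditive mixture share seven moments, and combine two copies of the family.

\medskip\noindent\textbf{Step 1.}
Let $\varrho(j)=2^{-|j|}/3$ for $j\in\Z$. Let $\Omega$ be the set of real matrices $m=(m_{il})_{i,l\in\{0,1\}}$ whose entries sum to one and satisfy
\[
2m_{i0}+m_{i1}>0\quad\text{and}\quad m_{i0}+2m_{i1}>0,\qquad i=0,1.
\]
This is an open subset of a three-dimensional affine space. Since $\varrho(j-1)/\varrho(j)\in\{1/2,2\}$, each $m\in\Omega$ defines a probability law
\[
S_m(i,j)=m_{i0}\,\varrho(j)+m_{i1}\,\varrho(j-1)
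\]
for a pair $(I,J)\in\{0,1\}\times\Z$. Entries of $m$ may be negative, so that matrices with zero entries can be interior points. The mean of $J$ given $I=i$ is $\theta_i=m_{i1}/(m_{i0}+m_{i1})$.

Let $\Omega_+$ consist of those $m\in\Omega$ that are singular, diagonal or antidiagonal. In these cases $J-\kappa I$ is independent of $I$, with $\kappa=0$, $1$ and $-1$ respectively. Let $\Omega_-=\{m\in\Omega:\theta_1-\theta_0\notin\Z\}$, which is dense in $\Omega$.

\medskip\noindent\textbf{Step 2.}
\emph{A polynomial $F$ of degree at most seven that is nonnegative on $\Omega$ and vanishes on $\Omega_+$ vanishes on all of $\Omega$.}

Multiplying its terms by powers of the sum of the entries, we extend $F$ to a homogeneous polynomial of degree seven on $\R^{2\times2}$. It is nonnegative on the open cone generated by $\Omega$. Each point of the cone generated by $\Omega_+$ is an interior minimum, so $F$ and $\nabla F$ vanish there. This cone contains the diagonal and the antidiagonal matrices with two positive entries. It also contains $\beta\eta^\top$ for all vectors $\beta,\eta\in\R^2$ with positive entries. As $F(\beta\eta^\top)$ and $\nabla F(\beta\eta^\top)$ are polynomial in $(\beta,\eta)$, both $F$ and $\nabla F$ vanish at every real singular matrix.

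Let $m$ have four positive entries, and consider the binary form of degree seven
\[
(s,t)\mapsto F\begin{pmatrix}s\,m_{00}&t\,m_{01}\\ t\,m_{10}&s\,m_{11}\end{pmatrix}.
\]
It has double zeros at $(1:0)$ and $(0:1)$, and at the two real solutions $(s:t)$ of $s^2m_{00}m_{11}=t^2m_{01}m_{10}$. These four points of the projective line are distinct. The form has eight zeros counted with multiplicity, so it vanishes identically. Taking $s=t=1$ gives $F(m)=0$. Such $m$ fill an open set, so $F\equiv0$.

\medskip\noindent\textbf{Step 3.}
\emph{There are finitely supported probability measures $\pi_+$ on $\Omega_+$ and $\pi_-$ on $\Omega_-$ with the same moments up to order seven.}

Let $\mathbf v(m)$ be the vector of all monomials of degrees one to seven in three affine coordinates of $m$, and let $\mathcal C$ be the convex hull of $\mathbf v(\Omega)$. Since $\Omega$ is open, $\mathcal C$ has nonempty interior. Choose a point $\mathbf z$ in the relative interior of the convex hull of $\mathbf v(\Omega_+)$.

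Suppose that $\mathbf z$ is not in the interior of $\mathcal C$. Then some nonconstant affine function $\ell$ is nonnegative on $\mathcal C$ and vanishes at $\mathbf z$. By the choice of $\mathbf z$, it vanishes on all of $\mathbf v(\Omega_+)$. The nonzero polynomial $\ell\circ\mathbf v$ then contradicts Step 2.

So $\mathbf z$ is interior to $\mathcal C$. The convex hull of $\mathbf v(\Omega_-)$ is dense in $\mathcal C$, and in finite dimensions a convex set has the same interior as its closure. Hence $\mathbf z$ is a finite convex combination of points of $\mathbf v(\Omega_-)$, as well as of points of $\mathbf v(\Omega_+)$. This proves the claim. As $S_m$ is linear in $m$, we conclude that
\begin{equation}\label{eq:match}
\int S_m^{\otimes7}\,\pi_+(dm)=\int S_m^{\otimes7}\,\pi_-(dm).
\end{equation}

\medskip\noindent\textbf{Step 4.}
Given $W=(m,m')\in\Omega^2$, draw independently $(I,J)\sim S_m$, $(I',J')\sim S_{m'}$, and variables $\xi,\zeta$ with a fixed $C^\infty$ density supported in $[0,1/8]$. Let $P_W$ be the law of
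\begin{equation}\label{eq:embed}
X=J'+\frac{I'}2+\frac I4+\xi,\qquad Y=J+\frac I2+\frac{I'}4+\zeta .
\end{equation}
Observing $X$ is equivalent to observing $(J',I',I,\xi)$. The conditional law of $Y$ given $X$ is therefore the law of $J+\zeta$ given $I$, translated by $I/2+I'/4$.

If $m\in\Omega_+$, then $Y=h(X)+U$ with
\[
h(X)=(\kappa+1/2)I+I'/4,\qquad U=J-\kappa I+\zeta\indept X .
\]
The function $h$ is constant on each interval $l/4+[0,1/8]$, $l\in\Z$. It extends to a nonconstant periodic $C^\infty$ function, which is in particular nonlinear.

If $m\in\Omega_-$, then $P_W$ is not additive from $X$ to $Y$. Otherwise the law of $J+\zeta$ given $I=1$ would be a translate of its law given $I=0$, and by comparing means the shift would be $\theta_1-\theta_0$. Both characteristic functions take the value $\E\,e^{2\pi i\zeta}\neq0$ at $2\pi$, so the shift would be an integer.

The definition \eqref{eq:embed} is symmetric. Hence $P_W$ is additive from $Y$ to $X$ if $m'\in\Omega_+$, and is not if $m'\in\Omega_-$. Let $W\sim\pi_+\otimes\pi_-$ in the first population and $W\sim\pi_-\otimes\pi_+$ in the second. Then (a) and (b) hold. In both populations the arrays $(I_t,J_t)_{t\le7}$, $(I'_t,J'_t)_{t\le7}$ and $(\xi_t,\zeta_t)_{t\le7}$ are independent, and by \eqref{eq:match} each has the same law in both. This gives (c). Finally, there are finitely many types, all joint and marginal densities are bounded and $C^\infty$, and $J,J'$ have geometric tails. So both assumptions hold in both directions.

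\medskip
For the last claim of Remark~\ref{rem:scope}, let $\xi,\zeta$ be standard normal, and put $X=(2I-1)|\xi|$ and $Y=J+\zeta$. This law has a positive density. Since normal characteristic functions have no zeros, it is additive from $X$ to $Y$ exactly when the two conditional laws of $J$ are translates. That is true for $m\in\Omega_+$ and false for $m\in\Omega_-$. By \eqref{eq:match}, $\pi_+$ and $\pi_-$ give the same $Q_7$.
\end{proof}

\begin{proof}[\textbf{\textsc{Proof of Theorem \ref{thm:four}(b)}}]
For $|r|<3$ let
\[
m(r)=\frac14\begin{pmatrix}1+r&1-r\\1-r&1+r\end{pmatrix}\in\Omega,
\]
so that $\theta_1-\theta_0=r$. Let $\pi_+$ give probability $1/2$ to each of $r=\pm1$. Let $\pi_-$ give probability $5/16$ to each of $r=\pm1/2$ and $3/16$ to each of $r=\pm3/2$. Under both, the first three moments of $r$ are $0,1,0$, so \eqref{eq:match} holds with $3$ in place of $7$. For $r=1$ the variable $J-I$ has law $\varrho$, and for $r=-1$ so does $J+I-1$. Step 4 above now gives two populations in which, after a constant is moved into the regression function, every error has the law of a draw from $\varrho$ plus $\zeta$.
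\end{proof}

\begin{proof}[\textbf{\textsc{Proof of Proposition \ref{prop:gaps}}}]
Put $\delta=1/(4T)$. Let $g$ be a density whose characteristic function is supported in $[-\delta,\delta]$, such as a Fej\'er kernel. Then $g_\pm(y)=g(y)(1\pm\cos y)$ are densities. Their characteristic functions vanish unless $|u-j|\le\delta$ for some $j\in\{-1,0,1\}$, in which case $\widehat g_-(u)=(-1)^j\widehat g_+(u)$. They agree near zero but are not identical, so $g_-$ is not a translate of $g_+$.

Choose a real even Schwartz function $\omega$ with $\widehat\omega=(-1)^j$ on $[j-1/4,j+1/4]$ for all integers $|j|\le T$. For every $\mathcal S\subset\{1,\dots,T\}$ and all real $u_t$,
\begin{equation}\label{eq:gap}
\prod_{t\in\mathcal S}\widehat g_-(u_t)=\widehat\omega\Big(\sum_{t\in\mathcal S}u_t\Big)\prod_{t\in\mathcal S}\widehat g_+(u_t).
\end{equation}
Let $X$ be uniform on $(0,1)$. Under $P^*$, let $Y$ have density $g_+$ if $X\le1/2$ and $g_-$ otherwise. Under $P_a$, let $Y=a\mathbf 1\{X>1/2\}+U$, where $U\indept X$ has density $g_+$. Conditioning on $X_1,\dots,X_T$ and applying \eqref{eq:gap} with $\mathcal S=\{t:X_t>1/2\}$ gives $(P^*)^{\otimes T}=\int P_a^{\otimes T}\omega(a)\,da$. In terms of the positive and negative parts of $\omega$,
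\[
\int P_a^{\otimes T}\,\omega_+(a)\,da=(P^*)^{\otimes T}+\int P_a^{\otimes T}\,\omega_-(a)\,da .
\]
After division by $\int\omega_+=1+\int\omega_-$, the two sides define the two populations.
\end{proof}

\section{Derivation of the Critical Values}\label{app:test}

\begin{proof}[\textbf{\textsc{Proof of Theorem \ref{thm:test}}}]
Write $G$ for a generic $G_i$. As $|\chi|\le2$, we have $|G|\le2$. By exchangeability and Assumption~\ref{ass:ties},
\begin{equation}\label{eq:moments}
b^{-4d}\,\E G\to\Delta,\qquad \E G^2\le2\,\E|G|=O(b^{4d}).
\end{equation}
If the model fails, then $\Delta>0$ by Theorem~\ref{thm:eight}. By Chebyshev's and Markov's inequalities, $\sum_iG_i/(Nb^{4d})\to\Delta$ in probability and $\sum_iG_i^2=O_P(Nb^{4d})$. This proves (a). We prove (b) in three steps.

\medskip\noindent\textbf{Step 1.} \emph{Bias.}
Let $\Phi(a)=k(\cdot,a)$ be the feature map into the reproducing kernel Hilbert space of $k$. It satisfies $\norm{\Phi(a)-\Phi(a')}^2\le2\norm{a-a'}_2^2/\lambda$. With $\Psi=\Phi(A)-\Phi(B)$ and $\Psi'=\Phi(A')-\Phi(B')$ we have $\chi=\langle\Psi,\Psi'\rangle$. The two quadruples are independent given $W$, so
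\[
b^{-4d}\,\E G=\E\,\big\lVert\E[K_b(X_1-X_2)K_b(X_3-X_4)\Psi\mid W]\big\rVert^2 .
\]
Write $h_t=h(X_t,W)$. Given $W$ and $X_1,\dots,X_4$, the errors are independent and identically distributed. Exchanging $(U_1,U_2)$ with $(U_3,U_4)$ turns $A$ into $B+(0,0,0,h_2-h_1+h_3-h_4)$. Hence
\[
\big\lVert\E[\Psi\mid W,X_1,\dots,X_4]\big\rVert\le\sqrt{2/\lambda}\,\big(|h_1-h_2|+|h_3-h_4|\big).
\]
For $b\le1$, the inequalities of Cauchy--Schwarz and Young give
\begin{align*}
\E\big[K_b(X_1-X_2)|h_1-h_2|\,\big|\,W\big]&\le b^\gamma\norm{L(\cdot,W)f_W}_2\norm{f_W}_2,\\
\E\big[K_b(X_3-X_4)\,\big|\,W\big]&\le\norm{f_W}_2^2 .
\end{align*}
The same bounds hold with the pairs exchanged. By the moment condition, $\E G=O(b^{4d+2\gamma})$.

\medskip\noindent\textbf{Step 2.} \emph{Variance.}
Let $\bar\chi$ be the average of $\chi$ over the $384$ permutations that preserve the partition $\{1,2\},\{3,4\},\{5,6\},\{7,8\}$. For $\eta>0$ put
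\[
H_\eta=\min\Big\{1,\ \Big(\min_{j\ne l}\norm{X_{2j-1}-X_{2l-1}}_\infty-\eta\Big)_+\Big\}.
\]
Suppose that $b<\eta/2$, that $H_\eta>0$, and that each of these four pairs is tied to within $b/2$. Then no other two observations are tied, and $G=384\,\bar\chi/8!=\bar\chi/105$. Lemma~\ref{lem:ties} gives
\begin{equation}\label{eq:lower}
\liminf_{b\to0}\,b^{-4d}\,\E G^2\ge105^{-2}\,\E\int H_\eta\,\bar\chi^2\,d\Gamma_W^{\otimes4}.
\end{equation}
On configurations with four exact ties, $\bar\chi$ is a real analytic function of the $4d+8$ free coordinates. It is not identically zero: for a single nonadditive law that satisfies the assumptions, $\int\bar\chi\,d\Gamma^{\otimes4}=\int\chi\,d\Gamma^{\otimes4}>0$ by Theorem~\ref{thm:eight}. So $\bar\chi\neq0$ Lebesgue almost everywhere. Since the errors have densities, $\Gamma_W^{\otimes4}$ is a nonzero measure that is absolutely continuous in these coordinates. By monotone convergence, the right side of \eqref{eq:lower} is positive for small $\eta$. With \eqref{eq:moments}, it follows that $\E G^2$ is of exact order $b^{4d}$.

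\medskip\noindent\textbf{Step 3.} \emph{Limit.}
Let $\sigma_N^2=N\E G^2$, so that $\sigma_N\to\infty$. By Steps 1 and 2,
\[
N\E G/\sigma_N=O\big((Nb^{4d+4\gamma})^{1/2}\big)\to0,\qquad \mathrm{Var}(G)/\E G^2\to1 .
\]
The summands are bounded, so Lindeberg's theorem gives $\sum_iG_i/\sigma_N\to\mathcal N(0,1)$. Finally, $\sum_iG_i^2/\sigma_N^2$ has mean one and variance at most $4/\sigma_N^2$. The claim follows from Slutsky's lemma.
\end{proof}

\section{Further Proofs}\label{app:rest}

The first two proofs use the following consequence of Lemma~\ref{lem:ties} with $n=2$. For a bounded continuous complex function $H$ of two observations, the quantity
\begin{equation}\label{eq:square}
\E\Big|\int H\,d\Gamma_W\Big|^2=\E\int H\otimes\overline H\,d\Gamma_W^{\otimes2}
\end{equation}
is determined by $Q_4$.

\begin{proof}[\textbf{\textsc{Proof of Theorem \ref{thm:four}(a)}}]
Let $\psi$ be the characteristic function of the common error in the first population. As $U_1$ is independent of $h(X_1,W)$, Assumption~\ref{ass:tails} gives $\E\,e^{cU_1}<\infty$. Put
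\[
H=e^{is\cdot X_1}\big(\psi(u+v)\,e^{i(uY_1+vY_2)}-\psi(u)\psi(v)\,e^{i(u+v)Y_1}\big).
\]
In the first population $\int H\,d\Gamma_W=0$. By \eqref{eq:square}, the same holds almost surely in the second, first for all rational $(s,u,v)$ and then by continuity for all. By Fourier uniqueness, $(\varphi_x,\psi)$ satisfies \eqref{eq:quartic} for almost all $(x,W)$ in the second population. Lemma~\ref{lem:shift} shows that almost every conditional law of $Y_t$ is a translate of the common error law.
\end{proof}

\begin{proof}[\textbf{\textsc{Proof of Corollary \ref{cor:dag}}}]
Fix a graph and a topological order. For node $j$, let $Y=Z^j$, let $X$ be its parents, and let $V$ be its other predecessors. The errors are independent given $W$ if and only if each $U^j$ is independent of $(X,V)$ given $W$. So the population follows the graph if and only if, for every $j$, model \eqref{eq:model} holds for $(X,Y)$ and $Y\indept V\mid(X,W)$.

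The first condition is determined by $Q_8$ by Theorem~\ref{thm:eight}. For the second, form $\Gamma_W$ with regressor $X$ and outcome $(V,Y)$, and put
\[
H=e^{i(s\cdot X_1+r\cdot V_1)}\big(e^{iuY_1}-e^{iuY_2}\big).
\]
Then
\[
\int H\,d\Gamma_W=\int e^{is\cdot x}\big(\varphi_x(r,u)-\varphi_x(r,0)\varphi_x(0,u)\big)f_W(x)^2\,dx .
\]
Conditional independence thus holds if and only if \eqref{eq:square} vanishes for all rational $(s,r,u)$. If node $j$ has no parents, the first condition is void and the same argument applies with $\Gamma_W=P_W\otimes P_W$.
\end{proof}

\begin{proof}[\textbf{\textsc{Proof of Proposition \ref{prop:markov}}}]
We use the fact that successive excursions of a Markov chain from a fixed state are independent and identically distributed, as in Diaconis and Freedman (1980). In either model, dominated convergence shows that $\E[p_W(z_1)\prod_{t=2}^{17}q_W(z_{t-1},z_t)]$ is a continuous density of $(Z_1,\dots,Z_{17})$. The two densities therefore agree everywhere. Setting $z_1=z_3=\dots=z_{17}=0$ shows that
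\begin{equation}\label{eq:loops}
\E\Big[p_W(0)\prod_{j=1}^8\ell_W(z_{2j})\Big],\quad\text{where }\ell_W(z)=q_W(0,z)\,q_W(z,0),
\end{equation}
is the same function in both models. Let $c_W=\int\ell_W$, which is positive and bounded. After normalization, \eqref{eq:loops} is the density of $Q_8$ for the population whose units have densities $\ell_W/c_W$ and whose controls are reweighted by the positive factor $p_W(0)c_W^8$.

This $Q_8$ satisfies both assumptions with $X$ and $Y$ exchanged. Indeed, for a constant $C$ we have $\ell_W\le C$ and $\ell_W\le Cq_W(0,\cdot)$. Hence $\int e^{c|x|}\ell_W\le CM_W$, which gives Assumption~\ref{ass:tails}. By the Cauchy--Schwarz inequality,
\[
\int\Big(\int\ell_W(x,y)\,dx\Big)^2dy\le\frac2c\iint e^{c|x|}\ell_W(x,y)^2\,dx\,dy\le\frac{2C^2}{c}M_W .
\]
Together with Young's inequality and $\E M_W^4<\infty$, this gives Assumption~\ref{ass:ties}.

In the dynamic model, $\ell_W(x,y)$ is proportional to the expression in the proposition, so it is additive from $X$ to $Y$. In the dynamic reverse model, the corresponding density is additive from $Y$ to $X$ for the same reason. Corollary~\ref{cor:direction} now gives the claim.
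\end{proof}

\end{document}
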